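# On the Hölder Exponent of the Solution Map in Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

We determine the exact Hölder exponent, on bounded sets, of the solution map of every monotone semidefinite linear complementarity problem. It equals $1-2/\nu(L)$, where $\nu(L)$ is a nilpotency index attached to the transformation $L$. Without monotonicity, we obtain two thresholds for transformations on $n\times n$ symmetric matrices that have the Q-property, or for which SDLCP$(L,I)$ has only the zero solution. A Hölder exponent above $1/2$ forces the $P_2$-property, and an exponent above $1-1/n$ forces Lipschitz continuity. Both thresholds are sharp for every $n\ge2$. For monotone transformations, the formula and both implications extend to all symmetric cones.

*Key words:* semidefinite linear complementarity problem (SDLCP); Hölder continuity; Lipschitz continuity; $P_2$-property; GUS-property.
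*MSC2020 subject classification:* Primary: 90C33; secondary: 90C31, 17B08.

## 1. Introduction.

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n\ge2$, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a linear map $L:\mathcal S^n\to\mathcal S^n$ and $Q\in\mathcal S^n$, the problem SDLCP$(L,Q)$ asks for $X\in\mathcal S^n$ with
$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad XY=0.$$
Its solution set is denoted by $\phi_L(Q)$.

In the classical linear complementarity problem, a Q-matrix has a Lipschitz continuous solution map exactly when it is a P-matrix; see Mangasarian and Shiau [12] and Murthy et al. [14]. For the SDLCP, Balaji et al. [3, Theorem 2.2] proved that a monotone $L$ with Lipschitzian $\phi_L$ has the $P_2$-property of Gowda and Song [8], and hence the globally uniquely solvable (GUS) property. They also showed that GUS does not imply Lipschitz continuity.

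Miao and Chen [13] extended the theorem of [3] to symmetric cones. Other conditions related to Lipschitz continuity appear in Balaji [1], Balaji and Palpandi [2], and Chen and Qi [5]. Recently, Ma and Sun [11] proved that the Aubin property and strong regularity coincide over $C^2$-cone reducible sets. Their theorem shows that Lipschitz continuity and the Q-property imply GUS without monotonicity.

These results leave open what lies between uniqueness and Lipschitz continuity. Under GUS, the Łojasiewicz inequality makes $\phi_L$ Hölder continuous on bounded sets, but does not identify the exponent. Error bounds such as Sturm's [18] measure the distance to one fixed solution set, whereas here both data matrices vary.

Our main result (Theorem 2.2) settles the question for monotone $L$. Let $\nu(L)$ be the least $k$ such that, for some $H\ne0$ and $M=L(H)$, both alternating products $HMH\cdots$ and $MHM\cdots$ of $k$ factors vanish. Then $\phi_L$ is Hölder continuous with exponent $\alpha\in(0,1]$ on bounded sets if and only if
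$$\alpha\le1-\frac{2}{\nu(L)}.$$
We list all the best exponents that occur for monotone GUS transformations. For $n=3$, they are $1/3$, $1/2$, $2/3$ and $1$.

Theorem 2.1 weakens both hypotheses of [3, Theorem 2.2]. Monotonicity can be replaced by $\phi_L(I)=\{0\}$ or by the Q-property, and Lipschitz continuity by any Hölder exponent above $1/2$. Under either of these two assumptions on $L$, an exponent above $1-1/n$ improves automatically to $1$. Neither threshold can be lowered. Section 3 treats special transformations, and Section 4 extends the monotone results to symmetric cones, strengthening the theorem of Miao and Chen.

### 1.1. Notation and Preliminaries.

(i) The Frobenius norm, spectral norm and spectral radius are $\|\cdot\|$, $\|\cdot\|_2$ and $\rho(\cdot)$. The closed unit ball of $\mathcal S^n$ is $\mathbf B$.

(ii) $Z=Z^+-Z^-$ is the decomposition of $Z\in\mathcal S^n$ into positive and negative parts.

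(iii) $\mathcal C=\{(X,Y):X\succeq0,\ Y\succeq0,\ XY=0\}$.

(iv) For invertible $G$, put $G\cdot(X,Y)=(GXG^T,G^{-T}YG^{-1})$. This action preserves $\mathcal C$.

**Definition 1.1.** The transformation $L$

(i) has the *Q-property* if every $\phi_L(Q)$ is nonempty;

(ii) has the *GUS-property* if every $\phi_L(Q)$ is a singleton;

(iii) is *monotone* if $\langle X,L(X)\rangle\ge0$ for all $X$;

(iv) has the *$P_2$-property* if $U=V$ whenever $U,V\succeq0$ and $(U-V)L(U-V)(U+V)$ is symmetric and negative semidefinite.

**Definition 1.2.** Let $0<\alpha\le1$. We call $\phi_L$ *$\alpha$-Hölderian* if, for some $C>0$,
$$\phi_L(Q)\subseteq\phi_L(Q')+C\|Q-Q'\|^\alpha\,\mathbf B$$
whenever $Q,Q'\in\mathbf B$ and both solution sets are nonempty.

**Definition 1.3.** For $H,M\in\mathcal S^n$, let
$$E(H,M)=\begin{bmatrix}0&H\\M&0\end{bmatrix}.$$
Let $\nu(H,M)$ be the least $k$ with $E(H,M)^k=0$, or $\infty$ if there is none. Put
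$$\nu(L)=\min_{H\ne0}\nu(H,L(H))\in\{2,3,\dots,2n,\infty\},$$
with the convention $2/\infty=0$.

The following standard facts will be used.

(a) $\phi_L(tQ)=t\phi_L(Q)$ for $t>0$. So $Q,Q'$ in Definition 1.2 may range over any bounded set, with another constant. Moreover, $1$-Hölderian is the same as *Lipschitzian* in the sense of [3], where $Q,Q'$ are unrestricted.

(b) If $\phi_L(0)=\{0\}$, then $\phi_L(\mathbf B)$ is bounded. Otherwise, normalizing an unbounded sequence of solutions gives a nonzero element of $\phi_L(0)$.

(c) If $L$ is monotone, then $\phi_L(I)=\{0\}$, because a solution satisfies $0=\langle X,L(X)\rangle+\operatorname{tr}X$.

(d) Semialgebraic maps do not increase dimension. A semialgebraic set of less than full dimension lies in the zero set of a nonzero polynomial. A semialgebraic function of one variable is $C^1$ off a finite set. See [4].

**Theorem 1.1 (Karamardian [10]).** *If $\phi_L(0)=\phi_L(I)=\{0\}$, then $L$ has the Q-property. The same holds over any symmetric cone, with its unit element in place of $I$.*

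**Theorem 1.2 (Dinh and Pham [6, Theorem 3.1]).** *The Jacobian determinant of a continuous, open, semialgebraic map $\mathbb R^N\to\mathbb R^N$ does not change sign on the set where the map is differentiable.*

The last result is the Jacobson–Morozov theorem for real symmetric pairs.

**Theorem 1.3 (Sekiguchi [17, §1]).** *Let $\mathfrak g$ be a real semisimple Lie algebra, $\sigma$ an involutive automorphism, and $\theta$ a Cartan involution commuting with $\sigma$. Let $E\neq0$ be nilpotent with $\sigma E=-E$. After $E$ is replaced by its image under a suitable product of automorphisms $\exp(\operatorname{ad}T)$ with $\sigma T=T$, the elements $F=-\theta E$ and $D=[E,F]$ satisfy $[D,E]=2E$ and $[D,F]=-2F$.*

## 2. Main results.

We begin with uniqueness. The first lemma can also be deduced from the index theorem of [11] together with [6], and we do not claim it as new. The direct proof below adapts the dimension descent of [11] and the degree count of [6].

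**Lemma 2.1.** *Let $\phi_L$ be $\alpha$-Hölderian for some $\alpha>0$. If $\phi_L(I)=\{0\}$ or $L$ has the Q-property, then $L$ has the GUS-property.*

*Proof.* We first show that each alternative implies the other. If $\phi_L(I)=\{0\}$, the Hölder estimate makes the cone $\phi_L(0)$ bounded. Hence $\phi_L(0)=\{0\}$, and Theorem 1.1 gives the Q-property.

Now assume the Q-property, and suppose that $\phi_L(I)$ contains some $X\ne0$. Then $L(X)$ is negative definite on the range of $X$. Among all nonzero $X\succeq0$ with this last property, choose one of least rank $k$. After an orthogonal change of basis, its range is spanned by the first $k$ unit vectors. For $A\in\mathcal S^k$, let $T(A)$ be the leading $k\times k$ block of $L(\operatorname{diag}(A,0))$.

The convex set $\Omega=\{A:T(A)\prec0\}$ contains a positive definite matrix. By minimality, it contains no singular positive semidefinite matrix. So all its members are positive definite. As $\Omega+\ker T=\Omega$, the map $T$ is invertible, and by continuity
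$$T(A)\succeq0\ \Longrightarrow\ A\preceq0. \tag{1}$$

Put $Q_t=\operatorname{diag}(-tI_k,I_{n-k})$. Since $0\in\phi_L(Q_0)$, there are $X_t\in\phi_L(Q_t)$ with $X_t\to0$ as $t\downarrow0$. They are nonzero because $Q_t\not\succeq0$. Let $\hat X$ be a cluster point of $X_t/\|X_t\|$. Complementarity gives $\hat XQ_0=0$, so $\hat X=\operatorname{diag}(A,0)$ with $0\ne A\succeq0$. The leading block of $L(X_t)$ is $\succeq tI_k$, so $T(A)\succeq0$. This contradicts (1).

Thus both alternatives hold, and $\phi_L(0)=\{0\}$. Consider the Lipschitz semialgebraic map
$$\Phi(Z)=Z^--L(Z^+).$$
We have $\Phi(Z)=Q$ exactly when $Z=X-L(X)-Q$ for some $X\in\phi_L(Q)$. The Q-property and the Hölder estimate therefore show that $\Phi$ is open. It is proper, being positively homogeneous with $\Phi^{-1}(0)=\{0\}$. Its degree is $\pm1$, because $\Phi^{-1}(I)=\{-I\}$ and $\Phi(Z)=-Z$ near $-I$.

The map $\Phi$ is smooth at nonsingular matrices and sends the singular ones to a null set. By Sard's theorem and Theorem 1.2, almost every $Q$ has exactly one preimage. If some $Q$ had two, openness would give two for all nearby $Q$. Hence $\Phi$ is bijective. □

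**Remark 2.1.** For monotone $L$, the degree argument is unnecessary once the Q-property is known. Given $X,X'\in\phi_L(Q)$, choose $X_t\in\phi_L(Q+t(X-X'))$ tending to $X$ as $t\downarrow0$. Monotonicity gives $\langle X_t-X',X-X'\rangle\le0$, whence $X=X'$.

To bound the exponent from above, we approximate pairs by differences of elements of $\mathcal C$.

**Definition 2.1.** A pair $(H,M)$ is *attainable with order $a\ge0$* if there are bounded families $p_s,p'_s\in\mathcal C$, defined for small $s>0$, such that
$$p_s-p'_s=s^a\,[(H,M)+O(s)]\qquad(s\downarrow0).$$
This property is preserved when $(H,M)$ is replaced by $G\cdot(H,M)$.

**Lemma 2.2.** *Let $L$ have the GUS-property and let $\phi_L$ be $\alpha$-Hölderian. If $H\neq0$ and $(H,L(H))$ is attainable with order $a$, then $\alpha\le a/(a+1)$.*

*Proof.* Write $p_s=(X_s,Y_s)$ and $Q_s=Y_s-L(X_s)$, and likewise with primes. The data $Q_s,Q'_s$ are bounded, and $X_s,X'_s$ are their unique solutions. We have $Q_s-Q'_s=O(s^{a+1})$, while $\|X_s-X'_s\|\ge s^a\|H\|/2$ for small $s$. Hence $a\ge\alpha(a+1)$. □

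The next three lemmas provide attainable pairs. The first uses the usual scaling associated with an $\mathfrak{sl}_2$-triple.

**Lemma 2.3.** *If $H\ne0$ and $\nu=\nu(H,M)<\infty$, then $(H,M)$ is attainable with order $\nu/2-1$.*

*Proof.* Apply Theorem 1.3 to $E=E(H,M)$ in
$$\mathfrak{sp}(2n,\mathbb R)=\left\{\begin{bmatrix}T&A\\B&-T^T\end{bmatrix}:T\in\mathbb R^{n\times n},\ A,B\in\mathcal S^n\right\},$$
where $\sigma$ is conjugation by $\operatorname{diag}(I,-I)$ and $\theta N=-N^T$. The automorphisms in that theorem act on pairs by $(H,M)\mapsto G\cdot(H,M)$ and preserve $\nu$. We may therefore assume that $E$, $F=E^T$ and $D=[E,F]$ form an $\mathfrak{sl}_2$-triple. Here $D=\operatorname{diag}(T,-T)$ with $T=H^2-M^2$, and $[D,E]=2E$ reads
$$TH+HT=2H,\qquad TM+MT=-2M. \tag{2}$$
On an irreducible summand of $\mathbb R^{2n}$ of dimension $d$, the matrix $E$ is a single Jordan block and $D$ has eigenvalues $d-1,d-3,\dots,1-d$. Hence $\|T\|_2=\nu-1$.

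Put $W=H-M$ and $G_s=\exp(-\tfrac14(\log s)T)$. Define
$$p_s=s^{(\nu-1)/2}\,G_s\cdot(W^+,W^-),\qquad p'_s=s^{(\nu-1)/2}\,G_s\cdot(W^-,W^+).$$
These pairs lie in $\mathcal C$. They are bounded because $\|G_s^{\pm1}\|_2\le s^{-(\nu-1)/4}$ for $s\le1$. By (2), $G_sHG_s=s^{-1/2}H$ and $G_sMG_s=s^{1/2}M$. Therefore
$$p_s-p'_s=s^{(\nu-1)/2}\,G_s\cdot(H-M,\,M-H)=s^{\nu/2-1}\,[(H,M)-s(M,H)].\qquad\square$$

**Lemma 2.4.** *Let $U,V\succeq0$, $H=U-V$ and $M\in\mathcal S^n$. If $HM(U+V)$ is symmetric and negative semidefinite, then $(H,M)$ is attainable with order $1$.*

*Proof.* As in [3], a congruence reduces us to the case $U+V=\operatorname{diag}(I_r,0)$. Then
$$H=\begin{bmatrix}H_1&0\\0&0\end{bmatrix},\qquad M=\begin{bmatrix}M_1&N\\N^T&M_2\end{bmatrix},$$
and $H_1M_1$ is symmetric and negative semidefinite. So $H_1$ and $M_1$ commute, and $H_1^+M_1^+=H_1^-M_1^-=0$. With $G_s=\begin{bmatrix}I&0\\-sN^T&I\end{bmatrix}$, set
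$$p_s=G_s\cdot\big(\operatorname{diag}(sH_1^+,0),\ \operatorname{diag}(sM_1^+,I+sM_2)\big),$$
$$p'_s=\big(\operatorname{diag}(sH_1^-,0),\ \operatorname{diag}(sM_1^-,I)\big).$$
For small $s$, these pairs are bounded and lie in $\mathcal C$. Multiplying out gives $p_s-p'_s=s(H,M)+O(s^2)$. □

Call $(H,M)$ a *tangent pair* if $HY+XM=0$ for some $(X,Y)\in\mathcal C$ with $X+Y\succ0$.

**Lemma 2.5.** *Every limit of tangent pairs is attainable with order $n-1$.*

*Proof.* Let $(H^k,M^k)\to(H,M)$, where $(H^k,M^k)$ is tangent at $(X^k,Y^k)$. Diagonalize $X^k$ and $Y^k$ by a common orthogonal matrix, and pass to a subsequence along which these matrices converge and $r=\operatorname{rank}X^k$ is constant. We may then assume that
$$X^k=\operatorname{diag}(d^k_1,\dots,d^k_r,0,\dots,0),\qquad Y^k=\operatorname{diag}(0,\dots,0,d^k_{r+1},\dots,d^k_n), \tag{3}$$
with all $d_i^k>0$. We may also assume that every ratio $d_i^k/d_j^k$ converges in $[0,\infty]$.

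Put $W=H-M$ and $\omega_{ij}=\lim_k d_i^k/(d_i^k+d_j^k)$. Solving $H^kY^k+X^kM^k=0$ entrywise and taking limits gives $M_{ij}=0$ for $i,j\le r$, $H_{ij}=0$ for $i,j>r$, and
$$H_{ij}=\omega_{ij}W_{ij},\qquad M_{ij}=-(1-\omega_{ij})W_{ij}\qquad(i\le r<j). \tag{4}$$
Let $A$ and $B$ be obtained from $H$ and $M$ by replacing the off-diagonal blocks with zeros.

Place $i$ and $j$ in the same class if $\lim d_i^k/d_j^k$ is finite and positive. Number the classes $0,1,\dots$ in decreasing order of magnitude, and let $\ell(i)$ be the number of the class of $i$. Choose constants $c_i>\|H\|+\|M\|$ with $c_i/c_j=\lim d_i^k/d_j^k$ within each class. For $0<s<1$, put $d_i=c_is^{\ell(i)}$, and form $X_s,Y_s$ from these numbers as in (3). Then
$$\frac{d_i}{d_i+d_j}=\omega_{ij}+O(s). \tag{5}$$

Let $S$ be the skew-symmetric matrix with zero diagonal blocks and $S_{ij}=-W_{ij}/(d_i+d_j)$ for $i\le r<j$. By (4) and (5),
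$$[S,X_s]+A=H+O(s),\qquad[S,Y_s]+B=M+O(s). \tag{6}$$
Put $t=s^{n-1}$. Distinct indices cannot both have $\ell=n-1$, so $S=O(s^{-(n-2)})$ and $tS=O(s)$. Also $d_i\ge c_it$. Hence
$$p_s=e^{tS}\cdot(X_s+tA,\ Y_s+tB),\qquad p'_s=(X_s,Y_s)$$
are bounded families in $\mathcal C$.

The orthogonal matrix $e^{tS}$ acts on each component by $e^{\Delta}$, where $\Delta=[tS,\cdot\,]$ has norm $O(s)$. Since $e^\Delta-\mathrm{id}=(\mathrm{id}+O(s))\Delta$, equation (6) gives
$$e^\Delta(X_s+tA)-X_s=t\big([S,X_s]+A+O(s)\big)=t\,(H+O(s)).$$
In the same way, the second component of $p_s-p'_s$ is $t(M+O(s))$. □

We can now state the thresholds, which do not require monotonicity.

**Theorem 2.1.** *Suppose that $\phi_L(I)=\{0\}$ or that $L$ has the Q-property. Let $\phi_L$ be $\alpha$-Hölderian. Then:*

(i) *$L$ has the GUS-property and $\alpha\le1-2/\nu(L)$.*

(ii) *If $\alpha>1/2$, then $L$ has the $P_2$-property.*

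(iii) *If $\alpha>1-1/n$, then $\phi_L$ is Lipschitzian.*

*Proof.* Lemma 2.1 gives GUS. Lemmas 2.2 and 2.3 give the bound in (i). If $P_2$ fails, then Lemmas 2.2 and 2.4 give $\alpha\le1/2$, which proves (ii).

Let $\alpha>1-1/n$. We claim that there is a constant $C$ with
$$\|H\|\le C\|M-L(H)\|\quad\text{for all tangent pairs }(H,M). \tag{7}$$
Otherwise, after normalization, tangent pairs converge to some $(H,L(H))$ with $\|H\|=1$. Lemmas 2.2 and 2.5 then give $\alpha\le1-1/n$, a contradiction.

By fact (d), the set $\Phi(\{Z:\det Z=0\})$ lies in the zero set of a nonzero polynomial $f$. Take $Q$ with $f(Q)\ne0$ and any $Q'$. For $0\le t\le1$, let $(X(t),Y(t))\in\mathcal C$ be the solution pair for $Q+t(Q'-Q)$. This curve is continuous and semialgebraic. Except at finitely many $t$, it is differentiable and $X(t)-Y(t)$ is nonsingular, so that $X(t)+Y(t)\succ0$.

At such $t$, differentiating $XY=0$ shows that $(\dot X,\dot Y)$ is a tangent pair, and $\dot Y-L(\dot X)=Q'-Q$. By (7), $\|X(1)-X(0)\|\le C\|Q'-Q\|$. Continuity extends this bound to all $Q$. □

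The bound in (i) turns out to be exact for monotone $L$. This rests on the following inequality.

**Lemma 2.6.** *Let $(X,Y),(X',Y')\in\mathcal C$, with all four matrices of norm at most $R$. Put $H=X-X'$, $M=Y-Y'$ and $g=-\langle H,M\rangle$. Then $g\ge0$ and*
$$\|E(H,M)^k\|_2\le2R\,g^{(k-1)/2}\quad(k\ge2),\qquad\rho(E(H,M))\le g^{1/2}.$$

*Proof.* Complementarity gives $g=\langle X,Y'\rangle+\langle X',Y\rangle$, a sum of two nonnegative terms. Write $E(H,M)=E_1+E_2$ with $E_1=E(X,-Y')$ and $E_2=E(-X',Y)$. Then $E_1E_2=E_2E_1=0$, so $E(H,M)^k=E_1^k+E_2^k$.

Factor $E_1=AB$, where $A=\operatorname{diag}(X^{1/2},Y'^{1/2})$ and $B=E(X^{1/2},-Y'^{1/2})$. Both factors have spectral norm at most $R^{1/2}$, and
$$BA=\begin{bmatrix}0&X^{1/2}Y'^{1/2}\\-Y'^{1/2}X^{1/2}&0\end{bmatrix}.$$
Thus $\|BA\|_2^2\le\|X^{1/2}Y'^{1/2}\|^2=\langle X,Y'\rangle\le g$. So $E_1^k=A(BA)^{k-1}B$ has spectral norm at most $Rg^{(k-1)/2}$. The same holds for $E_2^k$. Taking $k$th roots and letting $k\to\infty$ gives the bound on $\rho$. □

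Here is the main result.

**Theorem 2.2.** *Let $L$ be monotone and $0<\alpha\le1$. Then*
$$\phi_L\text{ is }\alpha\text{-Hölderian}\iff\alpha\le1-\frac2{\nu(L)}.$$
*Moreover, $L$ has the GUS-property if and only if $\nu(L)\ge3$.*

*Proof.* The forward implication follows from fact (c) and Theorem 2.1(i).

Let $\nu=\nu(L)\ge3$. Define $\psi(H,M)=\|E(H,M)^{\nu-1}\|_2^{1/(\nu-1)}$ if $\nu<\infty$, and $\psi(H,M)=\rho(E(H,M))$ otherwise. This function is continuous and positively homogeneous of degree one. It is positive at $(H,L(H))$ for every $H\ne0$. By compactness, there is $\eta>0$ such that
$$\|M-L(H)\|\le\eta\|H\|\ \Longrightarrow\ \psi(H,M)\ge\eta\|H\|. \tag{8}$$

Take solution pairs $(X,Y)$ and $(X',Y')$ for data $Q$ and $Q'$, and use the notation of Lemma 2.6. Put $\delta=\|H\|$ and $\varepsilon=\|Q-Q'\|=\|M-L(H)\|$. Monotonicity gives
$$g=-\langle H,L(H)\rangle-\langle H,Q-Q'\rangle\le\delta\varepsilon.$$
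Either $\delta\le\varepsilon/\eta$, or $\delta>0$ and (8) applies. In the second case, Lemma 2.6 yields
$$(\eta\delta)^{\nu-1}\le2R(\delta\varepsilon)^{(\nu-2)/2}\quad(\nu<\infty),\qquad\eta\delta\le(\delta\varepsilon)^{1/2}\quad(\nu=\infty).$$
In all cases, with $C$ depending only on $L$,
$$\|X-X'\|\le C\big(\varepsilon+R^{2/\nu}\varepsilon^{1-2/\nu}\big). \tag{9}$$

Taking $Q=Q'$ shows that solutions are unique. In particular, $\phi_L(0)=\phi_L(I)=\{0\}$, so Theorem 1.1 gives GUS. By fact (b), one value of $R$ serves for all $Q,Q'\in\mathbf B$. Hence (9) shows that $\phi_L$ is $\alpha$-Hölderian for every $\alpha\le1-2/\nu$.

Finally, let $\nu(L)=2$. Then $HM=0$ for some $H\ne0$ and $M=L(H)$. The distinct matrices $H^+$ and $H^-$ both solve SDLCP$(L,Q)$ for $Q=M^+-L(H^+)=M^--L(H^-)$. So GUS fails. □

The following example realizes any nilpotent pair by a monotone transformation.

**Example 2.1.** Let $H_0\neq0$ and $\nu(H_0,M_0)<\infty$. Then $H_0M_0$ is nilpotent, so $\langle H_0,M_0\rangle=0$. Rescale so that $\|H_0\|=1$, and define
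$$L(X)=X-\langle H_0,X\rangle H_0+\langle H_0,X\rangle M_0-\langle M_0,X\rangle H_0.$$
Then $L(H_0)=M_0$ and $\langle X,L(X)\rangle=\|X\|^2-\langle H_0,X\rangle^2\ge0$. If $XL(X)$ is nilpotent, its trace vanishes, so $X$ is a multiple of $H_0$. Thus $L$ is monotone and $\nu(L)=\nu(H_0,M_0)$.

**Corollary 2.1.** *The best Hölder exponents of monotone GUS transformations on $\mathcal S^n$ are exactly*
$$1,\qquad1-\frac1k\quad(2\le k\le n),\qquad1-\frac2\nu\quad(\nu\text{ odd},\ 3\le\nu\le n).$$
*For every $n\ge2$, Theorem 2.1(ii) fails at $\alpha=1/2$ and Theorem 2.1(iii) fails at $\alpha=1-1/n$, even for monotone $L$.*

*Proof.* Suppose that $\nu(H,M)=2k+1$. The diagonal blocks of $E(H,M)^{2k}\neq0$ are transposes of each other, so this matrix has rank at least two. Hence $E(H,M)$ has at least two Jordan blocks of size $2k+1$, and $2k+1\le n$. By Theorem 2.2, only the listed exponents can occur.

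The identity transformation has exponent $1$. For the others, let $J_{m,c}$ be the $m\times m$ matrix whose $(i,j)$-entry is one if $i+j=c$ and zero otherwise. Apply Example 2.1 to the following pairs, padded with zeros.

- For $\nu=2k$, take $H_0=J_{k,k+1}$ and $M_0=J_{k,k+2}$. Then $H_0$ is invertible and $H_0M_0$ is a nilpotent Jordan block of size $k$. So $\nu(H_0,M_0)=2k$.
- For $\nu=2k+1$, take $H_0=J_{\nu,\nu}$ and $M_0=J_{\nu,\nu+2}$. Then $(H_0M_0)^k=e_1e_\nu^T$, $H_0e_\nu=0$ and $M_0e_1=0$. So $\nu(H_0,M_0)=2k+1$.

The case $\nu=2n$ shows that (iii) is sharp. For (ii), take $H_0=e_1e_1^T$ and $M_0=e_1e_2^T+e_2e_1^T$. Then $H_0M_0H_0=0\ne M_0H_0M_0$, so $\nu(L)=4$ and $\phi_L$ is $1/2$-Hölderian. The choice $U=H_0$, $V=0$ violates $P_2$. □

## 3. Some special linear transformations.

We now apply these results to the families considered in [3]. Here $A\in\mathbb R^{n\times n}$ need not be symmetric, and its definiteness refers to the form $u^TAu$.

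### 3.1. Lyapunov transformations.

Let $L_A(X)=AX+XA^T$. Gowda and Song [8] showed that $L_A$ has the Q-property exactly when $A$ is positive stable, that is, when all its eigenvalues have positive real part. They also showed that $L_A$ has GUS exactly when $A$ is, in addition, positive semidefinite.

**Theorem 3.1.** *Let $L_A$ have the Q-property.*

(i) *If $A$ is positive definite, then $\phi_{L_A}$ is Lipschitzian.*

(ii) *If $A$ is positive semidefinite but not definite, then the best exponent is $1/3$ or $1/2$. It is $1/3$ exactly when $HMH=MHM=0$ for some $H\neq0$ and $M=L_A(H)$.*

(iii) *If $A$ is not positive semidefinite, then $\phi_{L_A}$ is not $\alpha$-Hölderian for any $\alpha>0$.*

*Proof.* We have $\langle X,L_A(X)\rangle=\operatorname{tr}(X(A+A^T)X)$. In case (i), which is already in [3], this is positive for $X\ne0$, so $\nu(L_A)=\infty$ and Theorem 2.2 applies.

In case (ii), $L_A$ is monotone and has GUS, so $\nu(L_A)\ge3$. Choose $u\ne0$ with $u^TAu=0$ and put $H=uu^T$. Then $HL_A(H)H=0$, so $\nu(L_A)\le4$. Theorem 2.2 gives the claim. Part (iii) follows from Lemma 2.1. □

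Both values in (ii) occur.

**Example 3.1.** For $n=2$, Corollary 2.1 excludes $1/3$. So the non-Lipschitzian map in [3, Example 3.2] has best exponent $1/2$. For $n=4$, take
$$A=\begin{bmatrix}0&-1&0&-1\\1&0&0&0\\0&0&0&-1\\1&0&1&1\end{bmatrix},\qquad H=\operatorname{diag}(1,1,-1,0).$$
Here $A+A^T=2e_4e_4^T$. An eigenvector $v$ for an eigenvalue on the imaginary axis must have $v_4=0$, and hence $v_1+v_3=0$. Also $(v_1,v_2,v_3)$ must be a nonzero multiple of $(1,\pm i,0)$ or $(0,0,1)$, which is impossible. So $A$ is positive stable.

Now $M=L_A(H)=we_4^T+e_4w^T$ with $w=e_1-e_3$. Since $He_4=0$ and $w^THw=0$, we get $HMH=MHM=0$. The best exponent is therefore $1/3$.

### 3.2. Stein and multiplicative transformations.

Let $S_A(X)=X-AXA^T$ and $M_A(X)=AXA^T$.

**Theorem 3.2.** (i) *If $S_A$ has the Q-property and $\phi_{S_A}$ is $\alpha$-Hölderian with $\alpha>1/2$, then $I-A$ and $I+A$ are positive definite.*

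(ii) *If $\phi_{M_A}$ is $\alpha$-Hölderian for some $\alpha>0$, then $M_A$ has the GUS-property.*

*Proof.* (i) By Theorem 2.1, $S_A$ has the $P_2$-property. For a unit vector $u$ and $U=uu^T$, we have $US_A(U)U=(1-(u^TAu)^2)U$. Taking $V=0$ in Definition 1.1(iv) gives $|u^TAu|<1$.

(ii) For $X\succeq0$ we have $AXA^T+I\succ0$. Hence $\phi_{M_A}(I)=\{0\}$, and Lemma 2.1 applies. □

## 4. Symmetric cones.

Let $V$ be a Euclidean Jordan algebra of rank $r$, with unit $e$, trace inner product and cone of squares $K$; see [7]. Put $\mathcal C=\{(x,y)\in K\times K:\langle x,y\rangle=0\}$. The definitions of $\phi_L$, monotonicity, GUS, the Hölderian property and attainability carry over.

Following Gowda and Sznajder [9], $L$ has the *P-property* if $x=0$ whenever $x$ and $L(x)$ share a Jordan frame and $-x\circ L(x)\in K$. It has the *ultra P-property* if, for every automorphism $\gamma$ of $K$ and every nonzero idempotent $c$, the compression of $\gamma^*L\gamma$ to the Peirce space $V(c,1)$ has the P-property. Miao and Chen [13] proved this property for monotone $L$ with Lipschitzian $\phi_L$.

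The role of $\mathfrak{sp}(2n,\mathbb R)$ is now played by the Kantor–Koecher–Tits algebra $\mathfrak g=V\oplus\mathfrak g_0\oplus V$, where $\mathfrak g_0$ is the Lie algebra of $\operatorname{Aut}(K)$. Write $\Lambda_ux=u\circ x$. We use the following standard facts; see [7] and [16, Chapter I].

- The algebra $\mathfrak g$ is semisimple, and $[T,(x,0,y)]=(Tx,0,-T^*y)$ for $T\in\mathfrak g_0$.
- The involution $\sigma(x,T,y)=(-x,T,-y)$ commutes with the Cartan involution $\theta(x,T,y)=(-y,-T^*,-x)$.
- The self-adjoint elements of $\mathfrak g_0$ are the maps $\Lambda_u$. The map $\operatorname{ad}\Lambda_u$ is self-adjoint for the inner product defined by $\theta$. If $u$ has eigenvalues $u_1,\dots,u_r$, then the eigenvalues of $\operatorname{ad}\Lambda_u$ are among the numbers $(\pm u_i\pm u_j)/2$.

For $E=(h,0,w)\ne0$, put
$$\nu(h,w)=1+\tfrac12\sup\{j:(\operatorname{ad}E)^j\ne0\},\qquad\nu(L)=\min_{h\ne0}\nu(h,L(h)).$$
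If $E$ is nilpotent, the largest eigenvalue of $\operatorname{ad}D$ in Theorem 1.3 is $2\nu(h,w)-2$. Since $\mathfrak{sp}(2n,\mathbb R)$ is the symmetric square of $\mathbb R^{2n}$, this definition agrees with Definition 1.3 when $V=\mathcal S^n$.

**Theorem 4.1.** *Let $L:V\to V$ be linear and monotone, and let $0<\alpha\le1$. Then $\phi_L$ is $\alpha$-Hölderian if and only if $\alpha\le1-2/\nu(L)$. In that case, $L$ has the GUS-property.*

*Proof.* Let $\phi_L$ be $\alpha$-Hölderian. Fact (c), the first paragraph of the proof of Lemma 2.1, and Remark 2.1 apply with $e$ in place of $I$. They give GUS.

Suppose that $\nu=\nu(h,w)<\infty$, and normalize $E=(h,0,w)$ by Theorem 1.3. The automorphisms involved preserve $\mathcal C$. Then $F=(w,0,h)$ and $D=\Lambda_u$ for some $u$. With $z=h-w$, the element $E-F=(z,0,-z)$ corresponds to the difference of the pairs $(z^+,z^-)$ and $(z^-,z^+)$ in $\mathcal C$. The maps
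$$s^{(\nu-1)/2}\exp\big(-\tfrac14(\log s)\operatorname{ad}D\big),\qquad0<s<1,$$
have norm at most one and preserve $\mathcal C$. They send $E-F$ to $s^{\nu/2-1}(E-sF)$. So $(h,w)$ is attainable with order $\nu/2-1$. The proof of Lemma 2.2 now gives $\alpha\le1-2/\nu(L)$.

For the converse, we need a substitute for Lemma 2.6. Let $(x,y),(x',y')\in\mathcal C$ have components of norm at most $R>0$. Put $E=(x-x',0,y-y')$ and
$$g=-\langle x-x',y-y'\rangle=\langle x+x',y+y'\rangle\le2R^2.$$
Choose $\tau>0$ with $g<\tau^2\le3R^2$. Put $\lambda=\tau^2/R$, $a=x+x'+\lambda e$ and $b=y+y'+\lambda e$. Then $\langle a,b\rangle\le C\tau^2$, where $C$ denotes constants depending only on $V$.

The Nesterov–Todd scaling [15] of the interior points $a,b$ provides $\gamma=\exp\Lambda_u$ with $\gamma a=\gamma^{-1}b=:v$. We have $\|v\|^2=\langle a,b\rangle$. Each of
$$\gamma x,\quad\gamma x',\quad\gamma^{-1}y,\quad\gamma^{-1}y',\quad\lambda\gamma^{\pm1}e$$
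lies between $0$ and $v$ in the order of $K$, and so has norm at most $C\tau$.

Since $\gamma^{\pm1}e=\exp(\pm u)$, it follows that $\exp|u_i|\le CR/\tau$. Thus $\Gamma=\exp(\operatorname{ad}\Lambda_u)$ satisfies $\|\Gamma^{\pm1}\|\le CR/\tau$ and $\|\Gamma E\|\le C\tau$. Use $(\operatorname{ad}E)^j=\Gamma^{-1}(\operatorname{ad}\Gamma E)^j\Gamma$ and let $\tau^2\downarrow g$. This gives
$$\|(\operatorname{ad}E)^j\|\le C^{j+2}R^2g^{(j-2)/2}\quad(j\ge3),\qquad\rho(\operatorname{ad}E)\le Cg^{1/2}. \tag{10}$$

Now let $\nu=\nu(L)>2$. In the proof of Theorem 2.2, take $\psi=\|(\operatorname{ad}E)^{2\nu-2}\|^{1/(2\nu-2)}$, or $\psi=\rho(\operatorname{ad}E)$ if $\nu=\infty$. When (8) applies, (10) gives
$$(\eta\delta)^{2\nu-2}\le C^{2\nu}R^2(\delta\varepsilon)^{\nu-2}\qquad\text{or}\qquad\eta\delta\le C(\delta\varepsilon)^{1/2},$$
respectively. So (9) holds again, and GUS and the Hölder estimate follow from it as before. □

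**Corollary 4.1.** *Let $L:V\to V$ be linear and monotone, and let $\phi_L$ be $\alpha$-Hölderian. If $\alpha>1/2$, then $L$ has the ultra P-property. If $\alpha>1-1/r$, then $\phi_L$ is Lipschitzian.*

*Proof.* Suppose that $E=(h,0,w)\ne0$ is a sum of eigenvectors of $\operatorname{ad}\Lambda_u$ with eigenvalues at least $1$. Then $\operatorname{ad}E$ raises the eigenvalues of $\operatorname{ad}\Lambda_u$ by at least $1$, so
$$\nu(h,w)\le1+\max_i|u_i|. \tag{11}$$

Suppose that the ultra P-property fails. Replacing $L$ by $\gamma^*L\gamma$ preserves both hypotheses, so we may assume that some $h\ne0$ violates the P-property of a compression of $L$ itself. In a common Jordan frame, the products of corresponding eigenvalues of $h$ and of the compression of $L(h)$ are nonpositive. By monotonicity, they all vanish.

If $c$ is the support idempotent of $h$, it follows that $L(h)\in V(c,\frac12)+V(c,0)$. Take $u=c-3(e-c)$. The map $\Lambda_u$ acts by $1$, $-1$ and $-3$ on $V(c,1)$, $V(c,\frac12)$ and $V(c,0)$. By (11), $\nu(L)\le4$, and so $\alpha\le1/2$.

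For the second claim, it suffices to show that a finite $\nu(h,w)$ is at most $2r$. Normalize $E$ by Theorem 1.3, so that $\Lambda_uh=2h$ and $\Lambda_uw=-2w$. Write $u=\sum u_ic_i$ in a Jordan frame with $|u_1|\le\dots\le|u_r|$. Let $u'=\sum u'_ic_i$, where $u'_i=2i-1$ if $u_i\ge0$ and $u'_i=1-2i$ otherwise.

If $u_i+u_j\neq0$, then $(u'_i+u'_j)/2$ has the same sign and has absolute value at least $1$. Hence (11) applies to $u'$ and gives $\nu(h,w)\le2r$. □
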